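# The Price of Never Revising a Sketch: Categorical Streams with Misses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online subspace learning gives each incoming datum a sketch that is never recomputed, whereas a batch estimator fits all sketches in hindsight. This paper quantifies the cost of that commitment for categorical data with missing entries, allowing the linear decoder to be chosen after the stream ends. Low rank turns out to be of almost no help in the worst case. There are incomplete rank-two streams in dimension $D$ whose exact on-the-fly sketches need $\Omega(\sqrt D)$ coordinates. Accuracy $\epsilon$ requires $\Omega(\epsilon^{-2})$ coordinates, down to polynomially small $\epsilon$ and under a mild cap on norms. The latter bound is tight up to logarithmic factors, and is attained without any rank assumption whenever the stream has a factorization with bounded factors. For the nuclear-norm regularized Probit, Tobit, and Logit likelihoods, the best possible ratio of on-the-fly cost to batch cost is $\Theta(\log D)$.

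**Index Terms.** Categorical data, sketching, missing entries, nuclear norm, competitive analysis.

## I. Introduction

A sketch is useful because it can be stored in place of the datum. Shen, Mardani, and Giannakis [1] sketch an incomplete categorical stream by embedding each datum in the current subspace and then refining the subspace. One of their performance measures decodes all the stored sketches with the *final* subspace. The batch estimator has an advantage here, since it can also adapt old sketches to later data. Two questions follow: (q1) how much longer must a sketch be if it is never revised; and (q2) how much larger must the regularized cost be?

Past works on irrevocable embeddings treat complete analog data. There, Gram–Schmidt sketches a rank-$d$ stream exactly with $d$ coordinates, and online PCA handles noise with moderately more [2], [3]. The closest result is due to Nikolov, Tang, and Ullman [4], who factor a fully observed matrix online within a cubed logarithm of the best bound on the factors' norms. Subspace tracking with misses concerns the accuracy of the subspace [5], and online matrix prediction concerns future entries [6]. Neither requires old sketches to remain decodable.

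The present paper answers (q1) up to logarithmic factors for approximate decoding, and (q2) up to a constant.

- Rank-two streams with misses can require $\Omega(\sqrt D)$ coordinates for exact decoding and $\Omega(\epsilon^{-2})$ for accuracy $\epsilon$ (Propositions 3 and 4).
- Any stream with bounded factors can be sketched with $\epsilon^{-2}$ coordinates, up to logarithmic factors. This extends the guarantee of [4] to quantized and missing entries (Proposition 2).
- The optimal cost ratio is $\Theta(\log D)$ (Propositions 1 and 5).

The lower bounds allow randomization and a decoder fitted in hindsight. They use *decoy* entries, which constrain a row of the decoder before the stream reveals where that row belongs.

Several tools are borrowed. The greedy step follows $\ell_p$ load balancing [7], and Lemma 1 is the AdaGrad trace inequality [8]. Lemma 2 is a variant of an inequality of Xie *et al.* [9]; its use here was suggested by the noncommutative Stein inequality [10]. Append-only decoders and the layering in Proposition 2 follow [4]. The lower bounds draw on hidden-class adversaries for online coloring [11], determinant potentials [12], and triangular truncation [13].

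Section II states the problem, Section III develops the schemes, and Section IV proves the lower bounds. Section V concludes.

*Notation:* $[n]:=\{1,\dots,n\}$, and $\mathcal I(\cdot)$ is the indicator function. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The Frobenius, nuclear, and Schatten-$p$ norms are $\|\cdot\|_F$, $\|\cdot\|_*$, and $\|\cdot\|_p$. Negative powers of positive semidefinite matrices are taken on their range. Throughout, $D\ge2$.

## II. Preliminaries and Problem Statement

At time $t\in[T]$, the entries $y_{i,t}$ with $i\in\Omega_t\subseteq[D]$ are revealed. An *on-the-fly scheme* then outputs a sketch $\psi_t$, using only the data seen so far and its own random bits. After time $T$, it outputs a decoder $U$ with rows $u_i^\top$. Shorter sketches are padded with zeros, and $\Psi:=[\psi_1,\dots,\psi_T]$. The scheme has *length* $k$ if all $\psi_t\in\mathbb R^k$. The stream is arbitrary, but does not depend on the random bits.

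### A. Sketch length

Each observed entry specifies a closed interval $I_{i,t}$. This is a point for an uncensored Tobit entry, and a quantization cell, possibly shrunk by a margin, for a Probit entry. For a miss, $I_{i,t}=\mathbb R$. The output is *$\epsilon$-accurate* if every $u_i^\top\psi_t$ is within $\epsilon$ of $I_{i,t}$, and *exact* if this holds with $\epsilon=0$.

A stream has *rank at most $d$* if some matrix of rank at most $d$ has all its entries in these intervals. The corresponding norm condition is:

*(as1) For a known $\Gamma$, there exist vectors with $\|u_i^*\|\le\Gamma$, $\|\psi_t^*\|\le1$, and $u_i^{*\top}\psi_t^*\in I_{i,t}$ for all $i,t$.*

### B. Regularized likelihood

Let $L_t(x):=\sum_{i\in\Omega_t}\ell(y_{i,t};x_i)$, with $\ell$ one of the negative log-likelihoods of [1].

- For a Probit entry or a censored Tobit entry, $\ell(y;x)=-\ln\Pr(x+v\text{ lies in the cell of }y)$, where $v\sim\mathcal N(0,\sigma^2)$. Tobit-I censors both tails, and Tobit-II censors a middle interval.
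- For an uncensored Tobit entry, $\ell(y;x)=(y-x)^2/(2\sigma^2)$, with the additive constant dropped.
- For a binary Logit entry $y=\pm1$, $\ell(y;x)=\ln(1+e^{-yx})$.

All these losses are convex and nonnegative. Given $\lambda>0$, the batch optimum is
$$\text{(P1)}\qquad F_T^*:=\min_{X=[x_1,\dots,x_T]}\ \sum_{t}L_t(x_t)+\lambda\|X\|_* ,$$
while a scheme pays
$$F_T:=\sum_tL_t(U\psi_t)+\tfrac\lambda2\big(\|U\|_F^2+\|\Psi\|_F^2\big).$$
The quantity $F_T/T$ is the final-subspace cost $\hat C_T$ of [1]. Minimizing $F_T$ over both factors in hindsight gives $F_T^*$. A scheme is *$\rho$-competitive* if $\mathbb EF_T\le\rho F_T^*$ on every stream.

## III. On-the-Fly Sketching Schemes

### A. Greedy imputation and incremental factorization

Set $\delta:=1/\max\{3,\ln(D+1)\}$, $p:=1+\delta$, and $\rho_D:=6/\delta$. The scheme maintains imputed data $X_t=[x_1,\dots,x_t]$, their loss $\Lambda_t:=\sum_{\tau\le t}L_\tau(x_\tau)$, and the matrices $S_t:=X_tX_t^\top$ and $W_t:=S_t^{1/2}$.

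> **Algorithm 1.** For $t=1,2,\dots$
>
> **(S1)** $x_t\in\arg\min_x\ \big(\Lambda_{t-1}+L_t(x)\big)^p+\lambda^p\big\|[X_{t-1},x]\big\|_p^p$.
>
> **(S2)** $U_t=[U_{t-1},(W_t-W_{t-1})^{1/2}]$ and $\psi_t=U_t^\top W_t^{-1}x_t$.

Step (S2) is well defined because the matrix square root is operator monotone. The next two lemmas hold for any sequence $\{x_t\}$.

**Lemma 1.** *For all $t\le T$, $U_T\psi_t=x_t$. Moreover, $\|U_T\|_F^2=\|X_T\|_*$ and $\|\Psi\|_F^2\le2\|X_T\|_*$.*

**Lemma 2.** *The vectors $g_t:=S_t^{(\delta-1)/2}x_t$ satisfy $\|[g_1,\dots,g_T]\|\le\|X_T\|^\delta/\delta$.*

*Proofs:* See the Appendix.

**Proposition 1.** *For any proper closed convex losses $L_t:\mathbb R^D\to[0,\infty]$, Algorithm 1 satisfies $F_T\le\rho_DF_T^*$ for every $T$.*

*Proof:* Dividing the losses by $\lambda$, assume $\lambda=1$. The function $x\mapsto\|[X_{t-1},x]\|_p^p$ is convex and differentiable, with gradient $pg_t$ at $x_t$ [14]. Let $X^*$ solve (P1). Moving from $x_t$ toward $x_t^*$ cannot improve (S1), so convexity of $L_t$ gives
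$$\Lambda_t^\delta L_t(x_t)+g_t^\top x_t\le\Lambda_t^\delta L_t(x_t^*)+g_t^\top x_t^* .$$
By convexity, $p$ times the left side is at least the increase of $\Lambda_t^p+\|X_t\|_p^p$ at time $t$. Put $\Phi:=(\Lambda_T^p+\|X_T\|_p^p)^{1/p}$. Summing over $t$ and using Lemma 2,
$$\Phi^p/p\le\Phi^\delta\Big(\sum_tL_t(x_t^*)+\|X^*\|_*/\delta\Big).$$
Hence $\Phi\le pF_T^*/\delta$. Hölder's inequality gives $\Lambda_T+\|X_T\|_*\le(D+1)^\delta\Phi\le e\Phi$. By Lemma 1 and $p\le4/3$, it follows that $F_T\le\frac32e\Phi\le2eF_T^*/\delta$. ∎

**Remark 1 (Computational cost).** Step (S1) is a convex program in $D$ variables, and depends on the past only through $\Lambda_{t-1}$ and $S_{t-1}$. It is heavier than the first-order updates of [1]. The sketches also grow with $t$, which is remedied next.

### B. Short sketches

Algorithm 1 controls norms on average, whereas random projection needs a bound on each vector. The following lemma bounds the sketches.

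**Lemma 3.** *Suppose (as1) holds and at most $N$ rows are ever observed, with $N$ known. There is an exact deterministic scheme that only appends columns to its decoder, and keeps $\|\psi_t\|\le1$ and $\|U\|_F^2\le12\rho_D^2\Gamma^2N$.*

*Proof:* See the Appendix.

**Proposition 2.** *Under (as1), there is an exact deterministic scheme with $\|\psi_t\|=O(\log D)$ and $\|u_i\|=O(\Gamma\log^2D)$. For known $T$ and $0<\epsilon\le\Gamma$, there is also a randomized scheme of length*
$$k=O\big(\Gamma^2\epsilon^{-2}\log^6D\,\log(DT)\big)$$
*that, with probability at least $1-1/(DT)$, is $\epsilon$-accurate and obeys the same norm bounds.*

*Proof:* Run one copy of Lemma 3, with $N=2^{-l}D$, for each layer $l=0,\dots,\lfloor\log_2D\rfloor$. All rows start in layer $0$. At time $t$, process the layers in increasing order, showing each layer only the entries of its current rows. After a layer is updated, promote to the next layer every current row whose squared decoder norm exceeds $24\rho_D^2\Gamma^2$.

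Decoder norms within a layer never decrease. By induction, fewer than $2^{-l-1}D$ rows ever leave layer $l$. Thus no row leaves the last layer, and there are at most $D$ promotions in total.

Let $\tau(t)$ count the promotions through time $t$. Row $i$ ends time $t$ in layer $l$ exactly when $\tau(t)$ lies in a certain interval $J_{i,l}\subseteq\{0,\dots,D\}$. Index coordinates by the dyadic intervals of length at most $2D$. Let $\xi(\tau)$ indicate those containing $\tau$, and let $\zeta_{i,l}$ indicate a partition of $J_{i,l}$ into $O(\log D)$ of them. Then $\zeta_{i,l}^\top\xi(\tau)=\mathcal I(\tau\in J_{i,l})$. Output
$$\psi_t=\bigoplus_l\psi_t^{(l)}\otimes\xi(\tau(t)),\qquad u_i=\bigoplus_lu_i^{(l)}\otimes\zeta_{i,l}.$$
Here $\psi_t^{(l)}$ is the sketch from layer $l$. The vector $u_i^{(l)}$ is that layer's decoder row at the last time which row $i$ ended in layer $l$, and is zero if there was no such time.

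Only the current layer of row $i$ contributes to $u_i^\top\psi_t$, so decoding is exact. Also $\|\psi_t\|^2=O(\log^2D)$ and $\|u_i\|^2=O(\rho_D^2\Gamma^2\log^2D)$.

Finally, multiply all vectors by a $k$-row matrix $\Pi$ with independent $\mathcal N(0,1/k)$ entries, drawing its columns as needed. For fixed $u,\psi$ and $0<\gamma\le1/2$, the random projection bound [15] states that
$$\Pr\big(|(\Pi u)^\top\Pi\psi-u^\top\psi|>\gamma\|u\|\|\psi\|\big)\le4e^{-k\gamma^2/8}.$$
Take $\gamma$ of order $\epsilon/(\Gamma\log^3D)$, and apply a union bound over all entries and norms. ∎

## IV. Performance Limits

Each lower bound uses a random stream of fixed duration. Conditioning on the random bits reduces Propositions 3 and 4 to deterministic schemes.

### A. Exact sketches of rank-two streams

Fix an even $n$, and give the rows independent uniform classes $c_1,\dots,c_D\in[n]$. The stream $\mathcal Y_n$ has rounds $i=1,\dots,D$. Round $i$ presents the data $(i,q)$ for $q=1,\dots,c_i-1$. In datum $(i,q)$:

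- entry $i$, the decoy, equals $1$;
- every entry $j<i$ with $c_j=q$ equals $0$;
- all other entries are missing.

Empty data are appended so that $T=nD$.

Every observed entry $j$ of datum $(i,q)$ equals $(c_j-q)/(c_i-q)$, an affine function of $c_j$. Hence $\mathcal Y_n$ has rank at most two. That entry also equals $1-\mathcal I(c_j=q)$, so (as1) holds with $\Gamma=2$ through a different completion.

**Proposition 3.** *For $n=2\lceil\sqrt D\rceil$, any scheme of length $k\ge1$ is exact on $\mathcal Y_n$ with probability at most $14(k+1)/\sqrt D$.*

*Proof:* At each moment, let $\mathcal A_j\subseteq\mathbb R^k$ be the affine set of decoder rows consistent with all entries of row $j$ so far. It can strictly shrink at most $k+1$ times, counting a final step to the empty set.

Fix $c_1,\dots,c_{i-1}$ and $q\le n/2$. Consider the state after data $(i,1),\dots,(i,q-1)$. Let $V_q$ be the linear span of the sets $\mathcal A_j$ with $j<i$ and $c_j=q$. Put $q\in\mathcal B_i$ if $\mathcal A_i$ meets $V_q$ in this state. The set $\mathcal B_i$ depends only on $c_1,\dots,c_{i-1}$.

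Suppose $q\in\mathcal B_i$ and datum $(i,q)$ is presented. Then $\mathcal A_i$ or one of these $\mathcal A_j$ strictly shrinks. Otherwise the new sketch, viewed as a linear functional, would equal $1$ on $\mathcal A_i$ and $0$ on $V_q$. Therefore
$$\sum_i|\mathcal B_i|\,\mathcal I(c_i>n/2)\le(k+1)D .$$
Since $c_i$ is independent of $\mathcal B_i$, the number $N_1$ of rows with $c_i\in\mathcal B_i$ satisfies
$$\mathbb EN_1=\frac1n\sum_i\mathbb E|\mathcal B_i|\le\frac{2(k+1)D}n\le(k+1)\sqrt D.$$

Now suppose the output is exact, and $c_i=q\le n/2$ with $q\notin\mathcal B_i$. The feasible sets only shrink, so the final $u_i$ lies outside the span of the final decoder rows of earlier members of class $q$. Each class has at most $k$ such rows.

The number $N_0$ of rows with $c_i\le n/2$ thus obeys $N_0\le N_1+kn/2$. Chebyshev's inequality gives $\Pr(N_0<D/4)\le4/D$. Markov's inequality gives $\Pr(N_1+kn/2\ge D/4)\le12(k+1)/\sqrt D$. Adding the two bounds proves the claim. ∎

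Replacing $0$ and $1$ by any two distinct values keeps the rank at most two. The substitution can be undone with one extra coordinate, so the lower bounds carry over.

**Corollary 1.** *Under either Tobit model, no scheme of length $k<\sqrt D/14-2$ has a finite competitive ratio, even on noiseless rank-two streams.*

*Proof:* Use two uncensored values in $\mathcal Y_n$, and repeat each datum $M$ times. Then $F_T^*=O(\sqrt M)$ as $M\to\infty$. Given a competitive scheme, average its $M$ sketches of each datum, multiply the average by $M^{1/4}$, and divide the decoder by $M^{1/4}$. By convexity, this is a scheme for the original stream with expected squared norms $O(1)$ and expected squared error $O(M^{-1/2})$.

There are finitely many original streams. A scheme for them is thus a finite-dimensional random vector, listing a sketch for each prefix and a decoder for each stream. The bounded second moments give a weakly convergent subsequence. Its limit is exact almost surely, contradicting Proposition 3. ∎

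In particular, this applies to the fixed-dimension algorithm of [1].

### B. Approximate sketches of rank-two streams

Linear independence is now replaced by a quantitative counterpart.

**Lemma 4.** *Let $H\ge1$, and let $a_1,b_1,\dots,a_N,b_N\in\mathbb R^{k+1}$ have norms at most $2H$. Suppose $|a_r^\top b_r|\ge1/2$ for all $r$, and $|a_s^\top b_r|\le1/(8\sqrt{k+1})$ for $s<r$. Then $N\le11(k+1)\ln((k+1)H)$.*

*Proof:* See the Appendix.

**Proposition 4.** *Let $m=\lfloor D^{1/3}/4\rfloor$, $n=4m$, and $H\ge1$. Suppose $k\ge1$ satisfies*
$$k+1\le(24\epsilon)^{-2}\qquad\text{and}\qquad11(k+1)\ln((k+1)H)\le m.$$
*For any scheme of length $k$, the probability that its output on $\mathcal Y_n$ is $\epsilon$-accurate, with all $\|u_i\|,\|\psi_t\|\le H$, is at most $De^{-m}+e^{-D/32}$.*

*Proof:* Call the event in question success. Enlarge $\epsilon$ to $1/(24\sqrt{k+1})$, and replace any sketch of norm above $H$ by zero. Neither change lowers the probability of success.

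For $q\le n/2$, let $\phi_{i,q}$ be the sketch that datum $(i,q)$ would receive if presented. It depends only on $c_1,\dots,c_{i-1}$. When $c_i\le n/2$, write $\phi_i:=\phi_{i,c_i}$. This sketch is never issued, because round $i$ stops just before it. The proof shows that the final decoder nevertheless fits many of these unissued sketches.

**(Step 1) The decoy entry.** Call $q\le n/2$ *open* in round $i$ if some $u$ with $\|u\|\le H$ satisfies
$$|u^\top\phi_{i,r}-1|\le\epsilon\ \text{ for all }r<q,\qquad|u^\top\phi_{i,q}-1|>1/2 .$$
Lemma 4, applied to the vectors $(\phi_{i,q},1)$ and their witnesses $(u,-1)$, shows that at most $m$ values are open.

Call row $i$ *regular* if $c_i\le n/2$ and $c_i$ is not open. Given the past, this has probability at least $1/4$. By stochastic domination and Hoeffding's inequality, at least $D/8$ rows are regular, except with probability $e^{-D/32}$. On success, every regular row has
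$$u_i^\top\phi_i\ge1/2. \tag{1}$$

**(Step 2) The zero entries.** Fix an $(\epsilon/H)$-net of the ball of radius $H$, with at most $(1+2H^2/\epsilon)^k\le e^m$ points. Fix a net point $v$ and a row $j$. Condition on $c_1,\dots,c_j$, with $q:=c_j\le n/2$.

Call round $i>j$ a *test* if $|v^\top\phi_{i,q}|>2\epsilon$. This is determined before $c_i$ is drawn. In a test with $c_i\ge q$, the conditional probability that $c_i=q$ is at most $2/n\le1/e$. Hence, with probability at most $e^{-2m}$, at least $2m$ tests have $c_i=q$ while none has $c_i>q$. Exclude this event for all $j$ and $v$, at a total cost of $De^{-m}$.

On success, choose $v$ within $\epsilon/H$ of $u_j$. No test can have $c_i>q$, since datum $(i,q)$ would then be presented and decoded with error above $\epsilon$. So fewer than $2m$ later rows $i$ of the same class violate
$$|u_j^\top\phi_i|\le3\epsilon. \tag{2}$$

**(Step 3) Contradiction.** Suppose success occurs outside the excluded events. Some class has at least $D/(16m)$ regular rows. Repeatedly select the earliest remaining one, and delete the later rows that violate (2) with it. At least $D/(32m^2)\ge2m$ rows are selected. By (1) and (2), their pairs $(u_i,\phi_i)$ satisfy the hypotheses of Lemma 4, which allows at most $m$ pairs. ∎

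**Remark 2 (Tightness).** Proposition 4 gives
$$k=\Omega\big(\min\{\epsilon^{-2},\,D^{1/3}/\ln(DH)\}\big).$$
This is $\Omega(\epsilon^{-2})$ whenever $\epsilon\ge D^{-1/12}$ and $H\le\exp(D^{1/6})$. Since $\Gamma=2$ and $T\le D^2$ here, Proposition 2 matches it within a factor $O(\log^7D)$. In this range, adding a promise of rank two to (as1) saves at most logarithmic factors.

Some cap on norms is necessary for this stream. The scalars $u_j=\epsilon^{-j}$ and $\psi_{(i,q)}=\epsilon^i$ are $\epsilon$-accurate.

**Remark 3 (Probit data).** For a uniform quantizer with $J\ge4$ levels, place the two data values at the centers of the outermost bounded cells. Recovering the symbols then requires $\epsilon=1/(2J-6)$. In the range of Remark 2, on-the-fly sketches need $\Omega(J^2)$ coordinates, while batch sketches need two.

### C. Competitive ratio

**Proposition 5.** *There is an absolute constant $c>0$ such that, for each model of Section II-B and each $\lambda>0$, every $\rho$-competitive scheme has $\rho\ge c\ln D$, regardless of its length.*

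Since $\rho\ge1$ and surplus rows can be left unobserved, it suffices to treat $D=n^{11}$ with $n\ge2$ a power of two. Put $R:=n^4$ and $\nu:=n-1$.

*Hidden vectors.* Fix distinct elements $e_1,\dots,e_\nu$ of the field $\mathbb F_R$, and a Hadamard matrix $(h_{r,l})$ of order $n$. For each $(\alpha,\alpha',r)\in\mathbb F_R^2\times[n]$, define $f\in\mathbb R^{[\nu]\times\mathbb F_R}$ to have entry $h_{r,l}$ at position $(l,\alpha e_l+\alpha')$ for $l\in[\nu]$, and zeros elsewhere. This list of $nR^2$ vectors has two properties:

- (f1) the average of $ff^\top$ is $I/R$;
- (f2) supports with different $(\alpha,\alpha')$ share at most one position.

*Rows.* Split the rows into $n$ stages, each with $nR^2$ groups of $n$ rows. In each stage, assign the list to the groups by an independent uniform bijection. Group $b$ has stage $s(b)$ and vector $f_b$.

*Data.* The data arrive in stages $\tau=1,\dots,n$. Each stage runs, in a fixed order and with $M$ repetitions, through all triples
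$$a\in\{\pm1\}^{[\nu]\times\mathbb F_R},\qquad\xi\in[nR]^{\text{groups}},\qquad z\in\{\pm1\}^D.$$
Write $A_b:=f_b^\top a$ and $\chi_b:=\mathcal I(\xi_b=1)$. For row $i$ in group $b$:

- if $s(b)\le\tau$, the entry is observed when $|A_b|=1$, and its label is $y=A_b$;
- if $s(b)>\tau$, the entry is a decoy, observed when $\chi_b=1$, and its label is $y=z_i$.

Sketches issued before stage $s(b)$ are therefore independent of $f_b$.

**Lemma 5.** *(i) Some $X^*$ equals the label at every observed entry and has $\|X^*\|_*\le3n\sqrt{RDT}$.*

*(ii) There is a matrix $G$ that vanishes on the misses and has $G_{i,t}y_{i,t}=|G_{i,t}|$ elsewhere. Its entries are bounded in magnitude by a number $G_{\max}$ depending only on $n$. It satisfies $\sum_{i,t}|G_{i,t}|\ge DT\nu\ln n$, and every on-the-fly scheme obeys*
$$\mathbb E\langle G,U\Psi\rangle\le4\sqrt{DT/R}\ \,\mathbb E\big(\|U\|_F^2+\|\Psi\|_F^2\big). \tag{3}$$

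*Proof:* See the Appendix.

*Proof of Proposition 5:* For every $\kappa\ge2$, each model has two symbols, to be labeled $y=\pm1$, and numbers $\theta\ge1$ and $\beta\in(0,1]$ with
$$\ell(y;y\theta)\le\beta/\kappa,\qquad\ell(y;y\theta/2)\ge\beta. \tag{4}$$
For Probit and Tobit-I, use the two extreme symbols and a large $\theta$, since $\ln\ell(y;yx)\sim-x^2/(2\sigma^2)$ as $x\to\infty$. For Logit, use $\ln\ell(y;yx)\sim-x$. For Tobit-II, use uncensored values $\pm\theta$. Convexity, nonnegativity, and (4) imply
$$yx\ge\theta/2-(\theta/\beta)\,\ell(y;x)\qquad\text{for all }x. \tag{5}$$

Put $B:=3\lambda\theta n\sqrt{RDT}$. Choose $\kappa\ge\max\{2,4G_{\max}\}$ so large that $B/(DT)\ge1/\kappa$ when $M=1$. As $M$ increases, $B/(DT)$ tends to zero, falling by a factor of at most $\sqrt2$ per step. Hence some $M$ gives
$$DT\beta/\kappa\le B\le2DT\beta/\kappa.$$

Evaluating (P1) at $\theta X^*$ shows that $F_T^*\le2B$, so $\mathbb EF_T\le2\rho B$. By (3),
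$$\mathbb E\langle G,U\Psi\rangle\le48\rho n\theta DT.$$
On the other hand, (5) gives
$$\mathbb E\langle G,U\Psi\rangle\ge\frac\theta2DT\nu\ln n-\frac{\theta G_{\max}}\beta\,\mathbb EF_T\ge\theta DT\Big(\frac\nu2\ln n-\rho\Big).$$
Since $\nu\ge n/2$, these inequalities yield $\rho\ge(\ln n)/196$. ∎

## V. Conclusions and Future Directions

Missing entries separate on-the-fly sketching from batch sketching. A rank-two stream can require polynomially many coordinates, while the nuclear-norm criterion loses a factor $\Theta(\log D)$.

Several gaps remain. The optimal exact length at rank two is only located between order $\sqrt D$ and $D$. The logarithmic factors in Proposition 2 are not shown to be necessary, and the length lower bounds do not cover binary sign data. All lower bounds use structured misses, and Proposition 5 uses exponentially long streams. Independent random misses and a first-order implementation of Algorithm 1 are natural next topics.

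## Appendix

**Proof of Lemma 1:** By construction $U_tU_t^\top=W_t$, and $x_t$ lies in the range of $W_t$. Hence $U_T\psi_t=U_t\psi_t=x_t$ and $\|U_T\|_F^2=\operatorname{tr}W_T=\|X_T\|_*$. Put $\Delta:=W_t-W_{t-1}$, so that $0\preceq\Delta\preceq W_t$ and $x_tx_t^\top=W_t\Delta+\Delta W_t-\Delta^2$. Then
$$\|\psi_t\|^2=x_t^\top W_t^{-1}x_t=2\operatorname{tr}\Delta-\operatorname{tr}(\Delta W_t^{-1}\Delta)\le2\operatorname{tr}\Delta.$$
Summing over $t$ finishes the proof. ∎

**Proof of Lemma 2:** For $s>0$, let $P_t:=(S_t+sI)^{-1}$, and put $\mu:=\|X_T\|^2$. The Sherman–Morrison formula gives $P_tx_tx_t^\top P_t\preceq P_{t-1}-P_t$. After telescoping,
$$\big\|[P_1x_1,\dots,P_Tx_T]\big\|^2\le\frac1s-\frac1{s+\mu}.$$
With $a:=(1-\delta)/2$, one has $g_t=\frac{\sin\pi a}\pi\int_0^\infty s^{-a}P_tx_t\,ds$. The triangle inequality and the substitution $s=\mu v$ give
$$\|[g_1,\dots,g_T]\|\le\frac{\mu^{\delta/2}}\pi\int_0^\infty\frac{v^{-a-1/2}}{\sqrt{1+v}}\,dv\le\frac{\mu^{\delta/2}}\pi\Big(\frac2\delta+\frac2{1-\delta}\Big)\le\frac{\mu^{\delta/2}}\delta.\qquad∎$$

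**Proof of Lemma 3:** Put $w_t:=1/(t(t+1))$ and $\beta:=4\rho_D\Gamma\sqrt N$. Run Algorithm 1 with $\lambda=1$. For datum $t$, feed it the loss that is zero on $\sqrt{w_t}\prod_iI_{i,t}$ and infinite elsewhere. Repeat this feed until the returned sketch $\psi$ has $\|\psi\|^2\le\beta w_t$.

At any moment, let $\omega$ be the sum of the weights $w_t$ over all feeds so far. By (as1), with never-observed rows set to zero, the batch optimum for these feeds is at most $\Gamma\sqrt{N\omega}$. Proposition 1 then bounds the internal factors by
$$\|U\|_F^2+\|\Psi\|_F^2\le\beta\sqrt\omega/2.$$
The rejected feeds have total weight at least $\omega-1$, so $\beta(\omega-1)\le\beta\sqrt\omega/2$. This forces $\omega<2$, and every repetition therefore ends.

Output the sketch $\psi/\sqrt{\beta w_t}$ and the decoder $\sqrt\beta\,U$. The decoder's squared Frobenius norm is at most $\beta^2/\sqrt2\le12\rho_D^2\Gamma^2N$. ∎

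**Proof of Lemma 4:** Put $K:=k+1\ge2$ and $\eta:=1/(8\sqrt K)$. Define
$$M_0:=\frac{\eta^2}{4H^2}I,\qquad M_r:=\Big(1-\frac1{2K}\Big)M_{r-1}+\frac1{2K}a_ra_r^\top.$$
The matrix $M_{r-1}$ is a convex combination of $M_0$ and earlier outer products, so $b_r^\top M_{r-1}b_r\le\eta^2$. Cauchy–Schwarz then gives $a_r^\top M_{r-1}^{-1}a_r\ge1/(4\eta^2)=16K$. Consequently,
$$\frac{\det M_r}{\det M_{r-1}}\ge\Big(1-\frac1{2K}\Big)^K(1+8)\ge4 .$$
Since $M_N\preceq4H^2I$, it follows that $4^N\le(1024KH^4)^K$. This implies $N\le11K\ln(KH)$. ∎

**Proof of Lemma 5:** Within a stage, averaging over the data amounts to drawing $a,\xi,z$ independently and uniformly. Under this averaging, $A_b^2$ has mean $\nu$ and $\chi_b$ has mean $1/(nR)$. There are $n^2R^2$ groups and $D=n^3R^2$ rows. Write $s=s(b)$.

*(i)* Take
$$X^*_{i,t}:=A_b-\mathcal I(s>\tau)\chi_bA_b+\mathcal I(s>\tau)\chi_bz_i .$$
Factor the three terms using, as row vectors, $f_b$, the indicator of group $b$, and the indicator of row $i$. These have squared norms $\nu$, $1$, and $1$. The corresponding column vectors have mean squared norms at most $\nu R$, $n\nu R$, and $n^2R$. Each term thus has nuclear norm at most $n\sqrt{RDT}$.

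*(ii)* Define the $n\times n$ matrix $K_{s\tau}:=n/(\tau-s+\frac12)$. The Toeplitz matrix $K/n$ has a symbol of constant modulus $\pi$, so $\|K\|\le\pi n$. Since $\sum_{r\ge0}(r+\frac12)^{-2}<5$,
$$\frac1n\sum_{\tau\ge s}K_{s\tau}^2\le5n,\qquad\frac1n\sum_{\tau<s}K_{s\tau}^2\le5n. \tag{6}$$

The variable $A_b$ takes $n$ values, of which $\pm1$ are the most likely. Hence $\vartheta:=\Pr_a(|A_b|=1)\ge2/n$. Put
$$\varphi_b:=(\nu/\vartheta)A_b\,\mathcal I(|A_b|=1).$$
Both $|\varphi_b|$ and $\varphi_bA_b$ have mean $\nu$, and $\varphi_b^2$ has mean at most $n^3/2$. The function $\varphi_b$ is odd and symmetric in the $\nu$ signs whose sum is $A_b$. Its multilinear expansion therefore has linear part $A_b$. The remainder $\varphi_b-A_b$ contains only monomials of degree at least three on the support of $f_b$.

Define
$$G_{i,t}:=\begin{cases}K_{s\tau}\,\varphi_b,&s\le\tau,\\ K_{s\tau}\,nR\chi_b\,(A_b-|A_b|z_i),&s>\tau.\end{cases}$$
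The support and sign conditions hold because $K_{s\tau}$ is positive in the first case and negative in the second. The first case alone gives
$$\frac1{DT}\sum_{i,t}|G_{i,t}|\ge\nu\sum_{r=0}^{n-1}\frac{1-r/n}{r+1/2}\ge\nu\ln n.$$

To prove (3), write $G=G^0+G^1+G^2+G^3$, with entries
$$\begin{aligned}G^0&=K_{s\tau}A_b,&G^1&=\mathcal I(s\le\tau)K_{s\tau}(\varphi_b-A_b),\\ G^2&=-\mathcal I(s>\tau)K_{s\tau}\,nR\chi_b|A_b|z_i,\quad&G^3&=\mathcal I(s>\tau)K_{s\tau}(nR\chi_b-1)A_b.\end{aligned}$$
Let $\|\cdot\|_\circ$ be the spectral norm divided by the square root of the number of entries. It is multiplicative under Kronecker products, unchanged by uniform repetition of rows or columns, and at most the root mean square entry.

- Up to permutation and repetition, $G^0$ is $K\otimes[f^\top a]_{f,a}$. By (f1), $\|G^0\|_\circ^2\le\pi^2/R$.
- Likewise, $G^1$ is the Kronecker product of the part $s\le\tau$ of $K$ with $[\varphi-A]_{f,a}$. By (f2), the rows of the second factor form $R^2$ mutually orthogonal blocks of equal size. With (6), $\|G^1\|_\circ^2\le5n\cdot n^3/(2R^2)=5/(2R)$.
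- The signs $z_i$ make the rows of $G^2$ orthogonal. Each row has mean square at most $5n\cdot nR\cdot\nu$, so $\|G^2\|_\circ^2\le5n^3R/D=5/R$.

Only the bound for $G^3$ uses that sketches are never revised. For a group $b$ and a coordinate $j$ of $a$, put
$$w_{b,j}(t):=\mathcal I(s>\tau)K_{s\tau}(nR\chi_b-1)a_j,\qquad v_{b,j}:=\frac1T\sum_tw_{b,j}(t)\psi_t .$$
With $v_b:=\sum_jf_{b,j}v_{b,j}$ and $b(i)$ the group of row $i$,
$$\langle G^3,U\Psi\rangle=T\sum_iu_i^\top v_{b(i)}.$$
The vectors $v_{b,j}$ involve only sketches issued before stage $s(b)$, so they are jointly independent of $f_b$. By (f1),
$$\mathbb E\|v_b\|^2=\frac1R\sum_j\mathbb E\|v_{b,j}\|^2.$$
The functions $w_{b,j}$ are mutually orthogonal, with mean squares at most $5n^2R$. Bessel's inequality gives $\sum_{b,j}\|v_{b,j}\|^2\le5n^2R\,\|\Psi\|_F^2/T$. Each group has $n$ rows, so
$$\mathbb E\sum_i\|v_{b(i)}\|^2\le\frac{5D}{R^2T}\,\mathbb E\|\Psi\|_F^2 .$$

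Applying Cauchy–Schwarz to all four terms,
$$\mathbb E\langle G,U\Psi\rangle\le\Big(\pi+\sqrt{5/2}+\sqrt5+\sqrt{5/R}\Big)\sqrt{DT/R}\ \sqrt{\mathbb E\|U\|_F^2\ \mathbb E\|\Psi\|_F^2}.$$
Since $R\ge16$, the constant in parentheses is below $8$. The arithmetic–geometric mean inequality now gives (3). ∎

## References

[1] Y. Shen, M. Mardani, and G. B. Giannakis, "Online categorical subspace learning for sketching big data with misses," arXiv:1609.08235, 2016.

[2] C. Boutsidis, D. Garber, Z. Karnin, and E. Liberty, "Online principal components analysis," in *Proc. SODA*, 2015.

[3] A. Bhaskara, S. Lattanzi, S. Vassilvitskii, and M. Zadimoghaddam, "Residual based sampling for online low rank approximation," in *Proc. FOCS*, 2019.

[4] A. Nikolov, H. Tang, and J. Ullman, "Online matrix factorization, online private query release, and online discrepancy minimization," arXiv:2605.08358, 2026.

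[5] L. Balzano, Y. Chi, and Y. M. Lu, "Streaming PCA and subspace tracking: The missing data case," arXiv:1806.04609, 2018.

[6] E. Hazan, S. Kale, and S. Shalev-Shwartz, "Near-optimal algorithms for online matrix prediction," in *Proc. COLT*, 2012.

[7] B. Awerbuch, Y. Azar, E. F. Grove, M.-Y. Kao, P. Krishnan, and J. S. Vitter, "Load balancing in the $L_p$ norm," in *Proc. FOCS*, 1995.

[8] J. Duchi, E. Hazan, and Y. Singer, "Adaptive subgradient methods for online learning and stochastic optimization," *J. Mach. Learn. Res.*, vol. 12, 2011.

[9] S. Xie, T. Wang, B. Wu, and Z. Li, "A tale of two geometries: Adaptive optimizers and non-Euclidean descent," arXiv:2511.20584, 2025.

[10] G. Pisier and Q. Xu, "Non-commutative martingale inequalities," *Commun. Math. Phys.*, vol. 189, 1997.

[11] M. M. Halldórsson and M. Szegedy, "Lower bounds for on-line graph coloring," *Theoret. Comput. Sci.*, vol. 130, 1994.

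[12] L. G. Khachiyan, "Rounding of polytopes in the real number model of computation," *Math. Oper. Res.*, vol. 21, 1996.

[13] S. Kwapień and A. Pełczyński, "The main triangle projection in matrix spaces and its applications," *Studia Math.*, vol. 34, 1970.

[14] A. S. Lewis, "The convex analysis of unitarily invariant matrix functions," *J. Convex Anal.*, vol. 2, 1995.

[15] R. I. Arriaga and S. Vempala, "An algorithmic theory of learning: Robust concepts and random projection," *Mach. Learn.*, vol. 63, 2006.
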